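\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{frontmatter}
\title{Global convergence of sliding-mode lockdown control\\
beyond two infected classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A simple way to keep the number of infected $I$ near a target $I_0$ is to
impose a lockdown whenever $\lambda(I-I_0)+\dot I$ is positive. Bisiacco and
Pillonetto proved that this rule converges globally for the SEIR and SAIR
models, which have two infected classes. For larger models they obtained local
convergence, using higher derivatives of $I$. In this paper we obtain global
results beyond two classes. We consider switching without hysteresis, while the
epidemic grows under freedom and decays under lockdown. For the three-class
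SEAIR model, under an explicit bound on the reproduction number, the original
rule converges globally if and only if $\lambda$ does not exceed the sum of the
transition rates. The bound is about $16.8$ for the COVID-19 parameters used by
those authors, and it is not needed for small $\lambda$. For irreducible,
controllable, positive models with any number of classes, we give a necessary
and sufficient condition for a sliding-mode law to converge globally for all
ranges of uncertain, time-varying contact rates. Finally, we settle the
conjecture that global convergence holds for all positive controllable planar
systems with a positive target. It is true when the contact rate has two
levels, and false when it may vary freely within two intervals.
\end{abstract}
\end{frontmatter}

\section{Introduction}

During the COVID-19 pandemic, several governments alternated short lockdowns
with longer periods of freedom. Such a policy is a feedback law with only two
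available actions, whose effect on the contact rate is poorly known. One would
like it to bring the number of infected to an acceptable level from any initial
situation, since an outbreak is seldom detected close to that level.

Feedback laws of this type have been studied in compartmental models by
N\'u\~nez et al.\ (2021), Alutto et al.\ (2021) and Berger (2020), among
others. Our starting point is Bisiacco and Pillonetto (2021a), where a lockdown
is set according to the sign of $\lambda(I-I_0)+\dot I$. Their Proposition 3
states that, for the SEIR model, a sliding mode is established locally for
every $\lambda>0$ and globally for small $\lambda$. For the SEAIR model, which
has three infected classes, they derive a law that needs $\ddot I$. They also
observe in simulations that $\ddot I$ can be dropped, although ordinary sliding
is then impossible.

The closest result to ours is Bisiacco and Pillonetto (2021b). It characterizes
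\emph{local} convergence in any dimension, with contact rates ranging over two
disjoint intervals, and proves global convergence for the SEIR and SAIR models
with two contact levels. It ends with the conjecture that global convergence
holds for every positive and controllable planar system. We know of no global
result for these laws with three or more infected classes.

In this paper we provide such results. We determine exactly which gains make
the law without $\ddot I$ globally convergent for the SEAIR model, under a
bound on the reproduction number. We characterize, in any dimension, the
sliding surfaces that give \emph{global} convergence for all intervals of
contact rates. We also settle the planar conjecture.

Several of our tools are classical. The SEAIR Lyapunov function adapts the
multiplier ideas of Popov (1961) and Zames and Falb (1968). For linear plants
with a relay of constant amplitude, local stability in relative degree two goes
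back to Anosov (1959); see also Johansson et al.\ (1999), and Ruderman (2023)
for a global analysis of a third-order relay loop. The added difficulty here is
that the amplitude of the relay is proportional to the infectious population,
which may be arbitrarily small or large. Norms generated by matrix products are
standard in absolute stability (Molchanov and Pyatnitskiy, 1989), as is the
positive real condition. Our volume argument for exceptional initial states is
of the kind used by Aizenman (1978).

Section \ref{Models} introduces the models and the control law. Section
\ref{Results} describes the findings and their use in tuning. After the
Conclusions, the Appendix gives the formal statements and their proofs.

\section{Epidemic modeling and control}\label{Models}

The \emph{SEAIR model} for susceptible, exposed, asymptomatic and symptomatic
people is
\begin{equation}\label{SEAIR}
\begin{aligned}
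\dot S&=-\beta S(A+I), &\qquad \dot E&=\beta S(A+I)-\epsilon E,\\
\dot A&=\epsilon E-(\epsilon_1+\epsilon_2)A, & \dot I&=\epsilon_1A-\gamma I,
\end{aligned}
\end{equation}
with positive rates. The removed class plays no role and is omitted. We set
\[
m=\epsilon_1+\epsilon_2,\quad b=\gamma+\epsilon_1,\quad
\Lambda=\epsilon+m+\gamma,\quad \tau=\frac1\epsilon+\frac1m+\frac1\gamma .
\]
The \emph{SEIR model} has infected classes $\dot E=\beta SI-\epsilon E$,
$\dot I=\epsilon E-\gamma I$. The \emph{SAIR model} has
$\dot A=\beta S(A+I)-mA$, $\dot I=\epsilon_1A-\gamma I$.

Following Bisiacco and Pillonetto (2021b), we collect the infected classes in
$x\in\mathbb R^n_+$, $n\ge2$, put $\kappa=\beta S$, and study
\begin{equation}\label{sys}
\dot x=\big(F+\kappa(t)\,gH\big)x .
\end{equation}
Throughout, $F$ has nonnegative off-diagonal entries, the column $g$ and the
row $H$ are nonnegative and nonzero, and $(F,g)$ is controllable. For some
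$\kappa_0>0$ the matrix $M=F+\kappa_0gH$ has a null vector $x_*$ with positive
entries, which is the target. Except in Proposition 4, $M$ is irreducible. By
the Perron--Frobenius theorem, $\det(sI-M)=s\,q(s)$ with $q$ Hurwitz. For the
three models, $x_*$ is scaled so that its last entry is $I_0$, and
\[
\begin{array}{lll}
\text{SEIR:}&\kappa_0=\gamma,& q(s)=s+\gamma+\epsilon,\\
\text{SAIR:}&\kappa_0=\gamma m/b,& q(s)=s+\gamma+\epsilon_1m/b,\\
\text{SEAIR:}&\kappa_0=\gamma m/b,& q(s)=s^2+\Lambda s+q_0,\quad
q_0=\epsilon m\gamma(\tau-1/b).
\end{array}
\]

\medskip
\noindent\fbox{\parbox{.96\textwidth}{{\bf Control law}: given a switching
function of the state,
\begin{itemize}
\item apply the lockdown when the function is positive;
\item allow freedom when the function is negative.
\end{itemize}}}
\medskip

This is the ideal law, without hysteresis ($\phi=0$ in Bisiacco and Pillonetto,
2021a). For a monic Hurwitz polynomial $\Delta$ of degree $n-1$,
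controllability gives a unique row $K$ such that
\begin{equation}\label{K}
K(sI-M)^{-1}g=\frac{\Delta(s)}{s\,q(s)},\qquad Kg=1 .
\end{equation}
The \emph{law associated with $\Delta$} uses the function $K(x-x_*)$. In the
three models this is a positive multiple of $\Delta(d/dt)(I-I_0)$.

We consider two descriptions of the contact rate.
\begin{itemize}
\item \emph{Uncertain rates.} There are bands
$0<\kappa_1\le\kappa_2<\kappa_0<\kappa_3\le\kappa_4$. The rate $\kappa(t)$ is
any measurable function lying in $[\kappa_1,\kappa_2]$ under lockdown and in
$[\kappa_3,\kappa_4]$ under freedom.
\item \emph{Two levels.} One has $\kappa=\beta_LS(t)$ under lockdown and
$\kappa=\beta_FS(t)$ under freedom. Here $S$ is a given locally Lipschitz,
nonincreasing function with values in $[S_1,S_2]$, and
\begin{equation}\label{window}
0<\beta_LS_2<\kappa_0<\beta_FS_1 .
\end{equation}
\end{itemize}
The second description is a special case of the first. Where the switching
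function vanishes, $\kappa$ may take any value between the extreme ones
(Filippov, 1988). A law is \emph{globally convergent} if every solution with
$x(0)\in\mathbb R^n_+\setminus\{0\}$ tends to $x_*$. It is \emph{robustly
convergent} if this holds under uncertain rates for every choice of the bands.

\section{Results}\label{Results}

\subsection{Main theoretical findings}

The Appendix establishes three results.
\begin{itemize}
\item \emph{SEAIR model with two levels} (Proposition 3). Suppose that the
reproduction number $\mathcal R=\beta_FS_2/\kappa_0$ satisfies
\begin{equation}\label{Rstar}
\mathcal R<\mathcal R_*:=\frac{b(\Lambda\tau-1)}{\Lambda-b}.
\end{equation}
Then the law based on $\lambda(I-I_0)+\dot I$, $\lambda>0$, is globally
convergent if and only if
\[
\lambda\le\gamma+\epsilon+\epsilon_1+\epsilon_2 .
\]
Convergence is exponential below this value. Above it, $I(t)$ fails to converge
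to $I_0$ for almost every initial state. For $\lambda\le\gamma+\epsilon_1$,
global convergence holds without (\ref{Rstar}).

\item \emph{Any number of classes with uncertain rates} (Proposition 2). The
law associated with $\Delta$ is robustly convergent if and only if the impulse
response of (\ref{K}) satisfies the inequalities (\ref{C}) below. When this
response is monotone, they reduce to $\Delta(0)\le2q(0)$. Every model admits
explicit robustly convergent laws (Corollary 1).

\item \emph{Planar systems} (Proposition 4 and Corollary 1). With two levels,
every positive initial state is brought to the target, for every $\lambda>0$.
This proves the conjecture of Bisiacco and Pillonetto (2021b) in the setting of
their SEIR and SAIR results. With uncertain rates the conjecture fails: the
SEIR law is robustly convergent if and only if $\lambda\le2(\gamma+\epsilon)$.
\end{itemize}

\subsection{Tuning the control law}

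The SEAIR simulation of Bisiacco and Pillonetto (2021a) uses
$\epsilon=\epsilon_1=0.3$, $\epsilon_2=0.07$ and $\gamma=0.05$. These values
give $b=0.35$, $\Lambda=0.72$ and $\mathcal R_*\approx16.8$, far above their
reproduction number $1.3$. Their gain $\lambda=0.6$ therefore gives global
exponential convergence of the ideal law without $\ddot I$, while any gain
above $0.72$ fails.

Their nominal SEIR parameters give $2(\gamma+\epsilon)=0.5$. Of their two
gains, $\lambda=0.2$ works for all bands of contact rates. The gain
$\lambda=0.6$ works with two levels, but not for all bands.

\subsection{Final remarks on the scope of the results}

In the complete model (\ref{SEAIR}), $S$ is generated by the epidemic, and
(\ref{window}) holds only until herd immunity is approached. The estimates
(\ref{exp1}) and (\ref{exp2}) below do not depend on the function $S$. Hence,
if $S_1<S(0)\le S_2$, they apply to the complete model until $S$ reaches $S_1$:
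it suffices to freeze $S$ at that instant. They also give $|\dot S|\le CI_0$
when $x(0)/I_0$ ranges over a compact set of nonzero states. The controlled
phase thus lasts at least $(S(0)-S_1)/(CI_0)$, while the rate of convergence is
independent of $I_0$.

\section*{Conclusions}

Global convergence of lockdown feedback extends beyond two infected classes,
but it places limits on the gain. We have found the exact limit for the SEAIR
model under (\ref{Rstar}), and the exact condition for robust convergence in
any dimension. Three questions remain. We have not treated hysteresis. We have
not decided the SEAIR case $b<\lambda\le\Lambda$ when (\ref{cond}) below fails.
Finally, (\ref{C}) is an infinite family of inequalities, and we have reduced
it to an equivalent closed form only for monotone impulse responses.

\section{Appendix}

We write $\delta=\kappa-\kappa_0$ and $\xi=x-x_*$. The letters $c,C$ denote
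positive constants that may change from line to line. Differential relations
hold almost everywhere. We often use the fact that the derivative of an
absolutely continuous function vanishes almost everywhere on its zero set.

\subsection{Control with uncertain contact rates}

Let $w$ be the left null vector of $M$ with $wg=1$; its entries are positive.
Put $\bar x=x_*/(wx_*)$ and $P=I-gK$. Then $e^{tM}\to\bar xw$, and $M$ is
Hurwitz on $\ker w$. The impulse response $h(t)=Ke^{tM}g$ satisfies
\[
h(0)=1,\qquad h_\infty:=\lim_{t\to\infty}h(t)=K\bar x=\Delta(0)/q(0)>0 .
\]
In this subsection $\sigma=K\xi$, so that
\begin{equation}\label{lin}
\dot\xi=M\xi+gu,\qquad u=\delta Hx,\qquad u\sigma\le0 .
\end{equation}

\head{Proposition 1 [Persistence and local sliding].} Fix the bands.
\begin{itemize}
\item[(i)] Use any affine switching function that is negative at $x=0$. For
initial states in a compact subset of $\mathbb R^n_+\setminus\{0\}$, one has
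$Hx(t)\ge c$ for all $t\ge1$.
\item[(ii)] Use the law associated with $\Delta$. For $t\ge t_0$,
\begin{equation}\label{minphase}
|\xi(t)|\le Ce^{-c(t-t_0)}|\xi(t_0)|+C\sup_{[t_0,t]}|\sigma| .
\end{equation}
There are a neighborhood $\mathcal I$ of $x_*$ and a time $T_0$ such that any
solution staying in $\mathcal I$ after $t_0$ has $\sigma=0$ after $t_0+T_0$.
This part does not need irreducibility.
\end{itemize}

\noindent{\bf Proof:} (i) One has $w\dot x=\delta Hx$, and freedom holds when
$wx$ is small. Hence $wx(t)$ has a positive lower bound. By comparison of
positive systems,
\begin{equation}\label{harnack}
x(t+1)\ge e^{F+\kappa_1gH}x(t).
\end{equation}
This matrix has positive entries by irreducibility, and (i) follows.

(ii) Since $Pg=0$ and $\xi=P\xi+g\sigma$, one has
$\frac{d}{dt}P\xi=PM(P\xi)+PMg\sigma$. The matrix determinant lemma gives
\[
\det(sI-PM)=\det(sI-M)\;sK(sI-M)^{-1}g=s\Delta(s).
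\]
As $PM$ maps into $\ker K$, its restriction to $\ker K$ has characteristic
polynomial $\Delta$. This proves (\ref{minphase}). Finally,
$\dot\sigma=KM\xi+\delta Hx$ and $Hx_*>0$. Near $x_*$ this gives
$\frac{d}{dt}|\sigma|\le-c$ whenever $\sigma\neq0$. \fin

\head{Proposition 2 [Necessary and sufficient condition for robust
convergence].} The law associated with $\Delta$ is robustly convergent if and
only if, for every $N\ge1$ and $t_1<\dots<t_N$, the solution of the triangular
system
\begin{equation}\label{tri}
\sum_{j\le i}h(t_i-t_j)\,u_j=1,\qquad i=1,\dots,N,
\end{equation}
satisfies
\begin{equation}\label{C}
0\le h_\infty\sum_{j=1}^Nu_j\le2 .
\end{equation}
In that case, for given bands and a given compact set of nonzero initial
states, there are $T,C,c$ such that every solution satisfies
\begin{equation}\label{exp1}
\sigma(t)=0\quad(t\ge T),\qquad |x(t)-x_*|\le Ce^{-ct}\quad(t\ge0).
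\end{equation}

\noindent{\bf Proof:} Let $\mathcal T$ be the semigroup generated by $P$ and
the matrices $e^{tM}$, $t\ge0$. We think of $P$ as an instantaneous jump along
$g$ onto the plane $\sigma=0$.

\head{Step 1 [Meaning of the condition].} Start at $\bar x$, follow $e^{tM}$,
and jump at the instants $t_1,\dots,t_N$. Write the $j$th jump as
$-h_\infty u_jg$. The requirement $\sigma=0$ after each jump is exactly
(\ref{tri}), and the final value of $w\xi$ is $1-h_\infty\sum u_j$. Thus
(\ref{C}) for all choices of the instants is equivalent to
\begin{equation}\label{C2}
|wX\bar x|\le1\qquad\text{for all }X\in\mathcal T .
\end{equation}

\head{Step 2 [A nonincreasing norm].} Assume (\ref{C2}). Along any such motion
from $\bar x$, the number $U=w\xi$ is piecewise constant and $|U|\le1$. The
vector $\zeta=\xi-gU\in\ker w$ does not jump, and it satisfies
$\dot\zeta=M\zeta+MgU$. Since $M$ is Hurwitz on $\ker w$, the orbit
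$\mathcal T\bar x$ is bounded.

The vectors with bounded orbit form a subspace invariant under $\mathcal T$. It
contains $\bar x-P\bar x=h_\infty g$, so by controllability it is the whole
space. Therefore
\[
\|\xi\|:=\sup_{X\in\mathcal T}|X\xi|
\]
is a norm, and no element of $\mathcal T$ increases it.

Consider any solution of $\dot\xi=M\xi+gu$ with $u$ locally bounded and
$u\sigma\le0$. At almost every $t$ with $\sigma\ne0$, as $s\downarrow0$,
\[
\xi(t+s)=e^{sM}\big[(1-\vartheta)\xi(t)+\vartheta P\xi(t)\big]+o(s),
\qquad \vartheta=-su/\sigma\in[0,1].
\]
At almost every $t$ with $\sigma=0$ one has $\dot\xi=P\dot\xi=PM\xi$, so that
$\xi(t+s)=Pe^{sM}\xi(t)+o(s)$. Hence $\|\xi(t)\|$ is nonincreasing.

\head{Step 3 [Sufficiency].} Fix the bands and the compact set of initial
states. By Step 2, $\xi$ and $\dot\xi$ are uniformly bounded. By Proposition
1(i), $|u|\ge u_0>0$ whenever $t\ge1$ and $\sigma\ne0$.

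Given $\eta>0$, choose $s_0>0$ such that $|\sigma(t)|\ge\eta$ implies
$|\sigma|\ge\eta/2$ on $[t,t+s_0]$. By controllability there is $\eta'>0$ with
the following property. Any displacement of $\xi(t+s_0)$ of norm $\eta'$ can be
produced, in the linear system (\ref{lin}), by changing $u$ by less than $u_0$
on this interval, while $\sigma$ changes by less than $\eta/2$.

If $t\ge1$ and $|\sigma(t)|\ge\eta$, the changed solution still satisfies
$u\sigma\le0$, so Step 2 applies to it. Taking the displacement in the
direction of $\xi(t+s_0)$ gives
\[
\|\xi(t+s_0)\|+\eta'\le\|\xi(t)\| .
\]
Divide $[1,\infty)$ into intervals of length $\ell\ge s_0$. At most
$2+2\|\xi(0)\|/\eta'$ of them contain an instant with $|\sigma|\ge\eta$. At the
end of the first one that does not, (\ref{minphase}) gives
$\|\xi\|\le C(e^{-c\ell}+\eta)$.

For small $\eta$ and large $\ell$, the solution is therefore in $\mathcal I$
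after a uniformly bounded time, and by Step 2 it stays there. Proposition 1(ii)
gives (\ref{exp1}).

\head{Step 4 [Necessity].} Suppose that $|wX_+\bar x|>1$ for some
$X_+\in\mathcal T$. Let $X_-=I-\vartheta gK$ with
$0<\vartheta<\min(1,1/h_\infty)$, so that $0<wX_-\bar x<1$. Consider the double
cone
\[
\mathcal C=\{\xi:\ |\xi-(w\xi)\bar x|\le\eta|w\xi|\}.
\]
For small $\eta>0$ there is $L>1$ such that, on $\mathcal C\setminus\{0\}$,
\[
L^{-1}|w\xi|<|wX_-\xi|<|w\xi|<|wX_+\xi|<L|w\xi| .
\]
For large $t_*$, both matrices $e^{t_*M}X_\pm$ map $\mathcal C\setminus\{0\}$
into the interior of $\mathcal C$. Let
$\mathcal K=\{\xi\in\mathcal C:\ L^{-1}\le|w\xi|\le L\}$. Apply $e^{t_*M}X_+$
to the part of $\mathcal K$ where $|w\xi|\le1$, and $e^{t_*M}X_-$ to the part
where $|w\xi|\ge1$. Both images are compact subsets of the interior of
$\mathcal K$.

We now realize these maps with admissible rates. For small $r>0$, take the
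bands defined by $r^2\le|\delta|\le\kappa_0/2$, and rescale by $x=x_*+r\xi$.
Then $\dot\xi=M\xi+r^{-1}g\,\delta Hx$. The following estimates are uniform for
$\xi$ in bounded sets.
\begin{itemize}
\item A Filippov solution with $\delta=-r^2\sign\sigma$ maps $\xi$ to
$e^{tM}\xi+O(r)$ in a given time $t$.
\item The choice $\delta=-(\kappa_0/2)\sign\sigma$ brings $\sigma$ to zero in
time $O(r)$. The increment of $\xi$ is a multiple of $g$ up to $O(r)$, so the
final point is $P\xi+O(r)$. Stopping when $\sigma$ has been multiplied by
$1-\vartheta$ gives $X_-\xi+O(r)$.
\end{itemize}
Each of the two maps is a finite product of these operations. For small $r$ we
can thus steer every point of $x_*+r\mathcal K$ back to that set, in a time at
least $t_*$. Repeating this gives a positive solution that does not tend to
$x_*$. \fin

\head{Corollary 1 [Explicit conditions].}
\begin{itemize}
\item[(a)] Robust convergence requires $\Delta(0)\le2q(0)$.
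\item[(b)] It holds if $\int_0^\infty|\dot h|\,dt\le1$. Hence, for monotone
$h$, it is equivalent to $\Delta(0)\le2q(0)$. This covers $n=2$, where
$\Delta(s)=s+\lambda$ and the condition is $\lambda\le2q(0)$.
\item[(c)] It holds if
$\operatorname{Re}\big[\Delta(i\omega)/(i\omega\,q(i\omega))\big]\ge0$ for all
$\omega\ne0$. For the SEAIR model with $\Delta(s)=s^2+\Delta_1s+\Delta_0$, this
means $\Delta_1\le\Lambda$ and $\Lambda\Delta_0\le q_0\Delta_1$.
\item[(d)] For every model, it holds for $\Delta(s)=(s+\lambda)q'(s)/(n-1)$ and
all small $\lambda>0$.
\end{itemize}

\noindent{\bf Proof:} (a) Take $N=1$ in (\ref{C}).

(b) Put $U(t)=1-h_\infty\sum_{t_j\le t}u_j$. Equation (\ref{tri}) can be
rewritten as
\[
U(t_i)=-\int_0^\infty\dot h(s)\,U(t_i-s)\,ds .
\]
Induction on $i$ gives $|U|\le1$. For monotone $h$, the integral of $|\dot h|$
equals $|h_\infty-1|$. For $n=2$, $h$ is a constant plus one exponential.

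(c) The Fourier transform of $h(|t|)-h_\infty$ is twice the real part in (c),
so this function is positive definite. Multiplying (\ref{tri}) by $u_i$ and
summing,
\[
\sum_iu_i=\frac12\sum_iu_i^2+\frac12\sum_{i,j}h(|t_i-t_j|)u_iu_j
\ge\frac{h_\infty}2\Big(\sum_iu_i\Big)^2 ,
\]
which implies (\ref{C}). For the SEAIR model, the real part equals
\[
\frac{(\Lambda-\Delta_1)\omega^2+q_0\Delta_1-\Lambda\Delta_0}{|q(i\omega)|^2}.
\]

(d) The polynomial $q'$ is Hurwitz by the Gauss--Lucas theorem. Let
$f=(q'/q)(i\omega)$. Partial fractions give
$\operatorname{Re}f\ge c/(1+\omega^2)$. The rational function
$\omega^{-1}\operatorname{Im}f$ has no real poles and is bounded in modulus by
$C/(1+\omega^2)$. The real part in (c) is
$(\operatorname{Re}f+\lambda\omega^{-1}\operatorname{Im}f)/(n-1)$, which is
positive for small $\lambda$. \fin

\subsection{SEAIR control}

In this subsection $\sigma=[\lambda(I-I_0)+\dot I]/I_0$ with $\lambda>0$. The
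switching function is $\sigma+\nu\dot\sigma$ with $\nu\ge0$. For $\nu=0$ this
is the original law. For $\nu>0$ it is the law associated with
$\Delta(s)=(s+\lambda)(s+1/\nu)$. We now state the main result.

\head{Proposition 3 [Sharp gain threshold for the SEAIR model].} Assume two
levels, and let $\mathcal R=\beta_FS_2/\kappa_0$.
\begin{itemize}
\item[(a)] Suppose that either $\lambda\le b$, or $b<\lambda\le\Lambda$ and
\begin{equation}\label{cond}
\mathcal R(\lambda-b)<b(\lambda\tau-1).
\end{equation}
Then the law is globally convergent for every $\nu\ge0$, and for $\nu>0$
sliding is established in finite time. If also $\lambda<\Lambda$, then
\begin{equation}\label{exp2}
|x(t)-x_*|\le CI_0\exp(-ct).
\end{equation}
The constants are uniform for $x(0)/I_0$ in a compact set of nonzero states,
and they do not depend on $I_0$ or on the function $S$ with values in
$[S_1,S_2]$.
\item[(b)] If $\nu=0$ and $\lambda>\Lambda$ then, for each function $S$, the
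initial states from which $I(t)\to I_0$ form a set of Lebesgue measure zero.
\end{itemize}
Condition (\ref{Rstar}) implies (\ref{cond}) for all $\lambda\in(b,\Lambda]$.

\medskip
\noindent{\bf Proof:} Since $b\tau>1$, the ratio $(\lambda\tau-1)/(\lambda-b)$
decreases for $\lambda>b$. This proves the last assertion. Steps 1--5 prove
(a), and Steps 6--7 prove (b).

\head{Step 1 [Change of variables].} Let
\[
y=I/I_0,\quad e=y-1,\quad p=\dot y,\quad v=\dot\sigma,\quad
J=p+by=\epsilon_1(A+I)/I_0\ge0 .
\]
Then $\zeta=(e,p,v)$ is an invertible linear function of $(x-x_*)/I_0$, and
\[
\sigma=p+\lambda e,\qquad v=\dot p+\lambda p,\qquad J=b+\sigma+(b-\lambda)e .
\]
Put $k_0=\epsilon\kappa_0$ and $d=\epsilon\delta$, so that
$q_0=k_0(b\tau-1)$. Eliminating $E$ and $A$ from (\ref{SEAIR}) gives
$\dddot y+\Lambda\ddot y+q_0\dot y=dJ$. Equivalently,
\begin{equation}\label{veq}
\dot v+\alpha v+\rho p=dJ,\qquad
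\alpha:=\Lambda-\lambda,\quad\rho:=q_0-\lambda\alpha .
\end{equation}
The input $d$ lies in $[-d_L,d_F]$. It equals $-d_L$ under lockdown and $d_F$
under freedom, where
\[
d_L=k_0-\epsilon\beta_LS<k_0,\qquad
d_F=\epsilon\beta_FS-k_0\le(\mathcal R-1)k_0 .
\]
Both are bounded away from zero by (\ref{window}). Define
\[
\Phi(s)=d_L\max(s,0)+d_F\max(-s,0),\qquad
L=\begin{cases}(b-\lambda)k_0,&\lambda\le b,\\
(\lambda-b)(\mathcal R-1)k_0,&\lambda>b.\end{cases}
\]
The function $\Phi$ also depends on time, through $S$. By construction,
\begin{equation}\label{slope}
(b-\lambda)\Phi'(s)\le L\qquad(s\neq0).
\end{equation}

\head{Step 2 [The Lyapunov function and its derivative].} For
$0\le\theta\le\alpha$ with $\theta\nu\le1$, let $V_\theta=Q_\theta+W+Z$, where
\begin{align*}
Q_\theta&=\tfrac12v^2+\theta\sigma v+\tfrac12\alpha\theta\sigma^2
+\big[\lambda(\alpha-\theta)+\tfrac12\rho\big]p^2
+\tfrac12\theta\rho\lambda e^2,\\
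W&=\Phi(\sigma)\big(J-\tfrac12\sigma\big),\qquad
Z=-\tfrac12(b-\lambda)\,e\,\Phi(\lambda e).
\end{align*}
Differentiating and using (\ref{veq}), one obtains
\[
\dot Q_\theta=dJ(v+\theta\sigma)-(\alpha-\theta)\dot p^2-\Gamma_\theta p^2,
\qquad
\Gamma_\theta=(\alpha-\theta)\lambda^2+(\lambda+\theta)\rho .
\]
Since $s\Phi'(s)=\Phi(s)$, one also has
\[
\dot W+\dot Z=\Phi'(\sigma)Jv
+(b-\lambda)\big[\Phi(\sigma)-\Phi(\lambda e)\big]p
+O\big(|\dot S|(|\sigma|+|\zeta|^2)\big).
\]
The last term comes from the time dependence of $\Phi$. The middle term is at
most $Lp^2$, by (\ref{slope}) and $\sigma-\lambda e=p$. The terms containing
$J$ add up to
\[
J\big(d+\Phi'(\sigma)\big)(v+\theta\sigma)-\theta\Phi(\sigma)J .
\]
The first product is nonpositive. Indeed, if $\sigma>0$ then
$d+\Phi'(\sigma)=d+d_L\ge0$. This factor can be positive only when
$\sigma+\nu v\le0$, which forces $\nu>0$ and
$v+\theta\sigma\le(\theta-1/\nu)\sigma\le0$. The case $\sigma<0$ is symmetric,
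and $v=0$ almost everywhere on $\{\sigma=0\}$. Hence
\begin{equation}\label{Vdot}
\dot V_\theta\le-(\alpha-\theta)\dot p^2-(\Gamma_\theta-L)p^2
-\theta\Phi(\sigma)J+C|\dot S|\big(|\sigma|+|\zeta|^2\big).
\end{equation}
We next find $\theta$ such that, on the whole nonnegative orthant,
\begin{equation}\label{good}
\Gamma_\theta>L,\qquad
c\big(|\sigma|+|\zeta|^2\big)\le V_\theta\le C\big(|\sigma|+|\zeta|^2\big).
\end{equation}
The upper bound is immediate. The set of $\theta$ satisfying (\ref{good}) is
open, because $Q_\theta$ is a quadratic form in $\zeta$ that depends
continuously on $\theta$.

\head{Step 3 [The choice $\theta=0$ when $\lambda\tau>1$].} One has
$\Gamma_0=\lambda q_0$ and
\[
\lambda q_0-L=k_0\big[b(\lambda\tau-1)-\mathcal R\max(\lambda-b,0)\big]>0 .
\]
We claim that
\begin{equation}\label{WZ}
W+Z\ge c\big(|\sigma|+\sigma^2\big)-\frac{L}{2\lambda}\,p^2 .
\end{equation}
Let $\Psi(s)=s\Phi(s)/2$, so that $\Psi'=\Phi$. Substituting
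$\lambda e=\sigma-p$ gives
\[
W+Z=b\,\Phi(\sigma)\Big(1+\frac{\sigma}{2\lambda}\Big)
-\frac{b-\lambda}{\lambda}
\big[\Psi(\sigma-p)-\Psi(\sigma)+p\,\Phi(\sigma)\big].
\]
The bracket is a Taylor remainder, equal to $p^2/2$ times an average of
$\Phi'$. By (\ref{slope}), this proves (\ref{WZ}) for $\sigma\ge-\lambda$.

If $\sigma<-\lambda$, the identity $\sigma+\lambda=J+(\lambda-b)y$ forces
$\lambda<b$. Since $J\ge0$, we have
$W\ge\Phi(\sigma)|\sigma|/2\ge c(|\sigma|+\sigma^2)$. If $e\le0$ then $Z\ge0$.
If $e>0$ then $|p|>\lambda e$, and
$Z\ge-\lambda Le^2/2\ge-Lp^2/(2\lambda)$. So (\ref{WZ}) holds in all cases.

Finally, $Q_0=\frac12v^2+\frac12(q_0+\lambda\alpha)p^2$, with $\alpha\ge0$ and
$\lambda q_0>L$. Together with (\ref{WZ}), this gives (\ref{good}) for
$\theta=0$.

\head{Step 4 [The choice $\theta=\alpha$ when $\lambda\tau\le1$].} Now
$\lambda<\min(\epsilon,m,\gamma)$. In particular, $\lambda<b$ and
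$\alpha>\epsilon>\lambda$. Using $q_0=\epsilon m\gamma\tau-k_0$ and
$bk_0=\epsilon m\gamma$, we obtain
\[
\alpha\rho-L=\alpha(\epsilon m\gamma\tau-\lambda\alpha)-\epsilon m\gamma
-(\alpha-\lambda)k_0 .
\]
Since $k_0<\epsilon m$, replacing $k_0$ by $\epsilon m$ decreases the right
side. After factoring,
\[
\alpha\rho-L>(\gamma-\lambda)\big[\alpha(\epsilon+m-\lambda)-\epsilon m\big]>0.
\]
Thus $\rho>0$ and $\Gamma_\alpha=\Lambda\rho>L$. Moreover,
$J-\sigma=\lambda+(b-\lambda)y\ge\lambda$ gives $W\ge\lambda\Phi(\sigma)/2$,
while $Z\ge-\lambda Le^2/2$. Therefore
\[
V_\alpha\ge\tfrac12(v+\alpha\sigma)^2+\tfrac12\rho p^2
+\tfrac12\lambda(\alpha\rho-L)e^2+\tfrac12\lambda\Phi(\sigma),
\]
and (\ref{good}) holds for $\theta=\alpha$.

This choice is allowed if $\nu\alpha\le1$. If instead $1/\nu<\alpha$, then
$\Delta(s)=(s+\lambda)(s+1/\nu)$ satisfies
\[
\Delta_1<\Lambda,\qquad
\frac{\Delta_0}{\Delta_1}=\frac{\lambda}{1+\lambda\nu}
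<\frac{\lambda\alpha}{\Lambda}<\frac{q_0}{\Lambda}.
\]
In that case (a) follows from Corollary 1(c) and from (\ref{exp1}) applied to
$x/I_0$. We exclude it from now on.

\head{Step 5 [Global convergence].} By (\ref{Vdot}) and (\ref{good}),
$\dot V_\theta\le C|\dot S|V_\theta$. Since $\int|\dot S|\,dt\le S_2-S_1$, the
state $\zeta$ is bounded. Proposition 1(i), applied to $x/I_0$, gives $J\ge c$
for $t\ge1$. Both bounds have the uniformity stated in (a).

If $\lambda<\Lambda$, move $\theta$ slightly into $(0,\alpha)$, preserving
(\ref{good}) and $\theta\nu\le1$. On bounded sets,
$V_\theta\le C(\dot p^2+p^2+|\sigma|)$. Hence
$\dot V_\theta\le(-c+C|\dot S|)V_\theta$ for $t\ge1$, and (\ref{exp2}) follows.

If $\lambda=\Lambda$, then $\theta=0$ and (\ref{Vdot}) gives
$\int p^2dt<\infty$. As $\dot p$ and $\ddot p$ are bounded, Barbalat's lemma
gives $p\to0$ and $\dot p\to0$, hence $v\to0$. Suppose that
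$|e(t_j)|\ge\eta>0$ along a sequence $t_j\to\infty$. For large $j$, the
switching function has constant sign on $[t_j,t_j+1]$. By (\ref{veq}), $\dot v$
then has constant sign and modulus at least $c$ on this interval. This
contradicts $v\to0$, so $e\to0$.

For $\nu>0$, finite-time sliding follows from Proposition 1(ii).

\head{Step 6 [A convergent solution must hit a line when $\lambda>\Lambda$].}
Let $\nu=0$ and $\alpha<0$, and let $\mathcal L$ be the line $\sigma=v=0$.
Suppose that a solution never meets $\mathcal L$ and that $I\to I_0$. By
(\ref{harnack}), $x$ is bounded. Hence $\dddot y$ is bounded, and Barbalat's
lemma gives $\zeta\to0$. With $\theta=2\alpha/3<0$, define
\[
Y=\tfrac12v^2+\theta\sigma v+\rho p\sigma+\Phi(\sigma)J .
\]
Since $J\to b$, for large $t$ the function $Y$ is comparable to
$v^2+|\sigma|$, which is positive. From (\ref{veq}),
\[
\dot Y=-\theta\big[\tfrac12v^2+\Phi(\sigma)J\big]
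+\sigma(\rho\dot p-\theta\alpha v-\theta\rho p)+\Phi(\sigma)\dot J
+O(|\dot S||\sigma|).
\]
The two middle terms are $o(|\sigma|)$. Thus
$\dot Y\ge(|\theta|/2-C|\dot S|)Y$ for large $t$. So $Y\to\infty$, which
contradicts $\zeta\to0$.

\head{Step 7 [Almost no solution hits the line].} Before meeting $\mathcal L$,
a solution is unique and crosses the plane $\sigma=0$ transversally. The two
vector fields have divergence $-\Lambda$, and they have the same normal
component on this plane because $\dot\sigma=v$. Hence, on the initial states
that avoid $\mathcal L$ during $[0,t]$, the time-$t$ map is injective and
multiplies volume by $\exp(-\Lambda t)$.

Fix a compact set of initial states disjoint from $\mathcal L$. Let
$\mathcal Z$ be the subset of those that meet $\mathcal L$ by time $T$. Their
trajectories on $[0,T]$ stay in a fixed ball and have bounded speed. For small
$\eta$, each of them spends a time at least $c\eta$ within distance $\eta$ of
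$\mathcal L$ before first meeting it. Inside the ball this tube has volume at
most $C\eta^2$. By Fubini's theorem,
\[
c\,\eta\operatorname{vol}(\mathcal Z)\le CT\exp(\Lambda T)\,\eta^2 .
\]
Letting $\eta\to0$ gives $\operatorname{vol}(\mathcal Z)=0$. A countable union
over compact sets and times $T$, together with Step 6, proves (b). \fin

The next corollary extends the small-gain statement of Bisiacco and Pillonetto
(2021a) to their whole family of SEAIR laws.

\head{Corollary 2 [Small gains].} Assume two levels and
$0<\lambda\le\min(b/2,\Lambda/4,q_0/\Lambda)$. The SEAIR law based on
$\lambda(I-I_0)+\dot I+\mu\ddot I$ is globally convergent for every $\mu\ge0$,
with no bound on $\mathcal R$.

\medskip
\noindent{\bf Proof:} If $\mu\ge1/\Lambda$, use Corollary 1(c). Otherwise
$4\lambda\mu<1$. Then $\mu s^2+s+\lambda$ is a positive multiple of
$(s+\lambda_1)(1+\nu s)$, with $\nu\ge0$ and
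$\lambda_1=2\lambda/(1+\sqrt{1-4\lambda\mu})\le b$. Proposition 3(a) applies.
\fin

\subsection{Control of planar positive systems}

\head{Proposition 4 [The planar conjecture with two levels].} Let $n=2$, with
$M$ possibly reducible, and assume two levels. For every $\lambda>0$, under the
law associated with $\Delta(s)=s+\lambda$, every solution with positive initial
entries reaches a sliding mode in finite time and tends to $x_*$. If $M$ is
irreducible, this holds for every nonzero nonnegative initial state.

\medskip
\noindent{\bf Proof:} Positive entries remain positive. In the irreducible
case, a nonzero state has positive entries for all $t>0$. So it suffices to
prove the first assertion.

\head{Step 1 [Canonical coordinates].} Since $Mx_*=0$, the diagonal entries of
$M$ are nonpositive, and they both vanish only if $M=0$. Controllability
excludes this, so $q(s)=s+a$ with $a>0$. The matrix $M$ has a nonnegative left
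null vector $w$, and controllability allows us to normalize $wg=1$.

Let the row $\ell$ satisfy $\ell g=0$ and $\ell Mg=1$. By the Cayley--Hamilton
theorem, $w=\ell M+a\ell$ and $K=\ell M+\lambda\ell$. In particular,
$\ell x_*>0$. With $y=\ell x/(\ell x_*)$, we obtain
\[
\ddot y+a\dot y=\delta\,(b_1\dot y+b_0y),\qquad
b_1=Hg\ge0,\quad b_0=Hx_*/(\ell x_*)>0 .
\]
The switching function is a positive multiple of $\dot y+\lambda(y-1)$. Both
$U:=\dot y+ay$ and $b_1\dot y+b_0y$ are positive, since they are positive
multiples of $wx$ and $Hx$.

We claim that $y$ eventually becomes positive. Otherwise $\dot y=U+a|y|$ for
all $t$, so $U$ and $y$ are integrable. They are linear coordinates for $x$,
and $|\dot x|\le C|x|$, so $x\to0$. Freedom then holds for large $t$ and $U$
increases, which is a contradiction. Once positive, $y$ remains positive
because $\dot y>-ay$.

\head{Step 2 [A Lyapunov function in logarithmic coordinates].} Put $z=\ln y$,
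$r=\dot z$ and $B(r)=b_1r+b_0$. Then $r>-a$, $B(r)>0$ and
\[
\dot r=-r(r+a)+\delta B(r).
\]
The switching function has the sign of $r+\lambda(1-e^{-z})$. Let
$\delta_L=\kappa_0-\beta_LS$, $\delta_F=\beta_FS-\kappa_0$ and
\[
V=\int_0^r\frac{s\,ds}{B(s)}+\Phi(z),\qquad
\Phi(z)=\delta_L\max(z,0)+\delta_F\max(-z,0).
\]
Then
\[
\dot V\le-\frac{r^2(r+a)}{B(r)}+r\big(\delta+\Phi'(z)\big)+C|\dot S|V .
\]
The middle term is nonpositive. If $z>0$, the factor $\delta+\delta_L$ is
nonnegative, and it can be positive only when $r\le-\lambda(1-e^{-z})<0$. The
case $z<0$ is symmetric, and $r=0$ almost everywhere on $\{z=0\}$.

\head{Step 3 [Convergence].} By Gronwall's inequality, $V$ is bounded. The
integral defining $V$ diverges at both ends of the interval $\{B>0\}$. Hence
$z$ is bounded, $r$ stays in a compact subset of that interval, and
$\int r^2(r+a)\,dt<\infty$. Barbalat's lemma gives $r\to0$ or $r\to-a$. The
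second case is impossible because $z$ is bounded.

If $|z(t_j)|\ge\eta>0$ along a sequence $t_j\to\infty$, then for large $j$ the
switching function has constant sign on $[t_j,t_j+1]$. There $\dot r$ has
constant sign and modulus at least $c$, which contradicts $r\to0$. Thus
$z\to0$ and $x\to x_*$. Proposition 1(ii) gives sliding in finite time. \fin

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aizenman, M., 1978. A sufficient condition for the avoidance of sets by measure
preserving flows in $\mathbb R^n$. Duke Mathematical Journal 45.

Alutto, M., Como, G., Fagnani, F., 2021. On SIR epidemic models with
feedback-controlled interactions and network effects. arXiv:2105.01538.

Anosov, D.V., 1959. On stability of equilibrium points of relay systems.
Automation and Remote Control 20.

Berger, T., 2020. Feedback control of the COVID-19 pandemic with guaranteed
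non-exceeding ICU capacity. arXiv:2008.09426.

Bisiacco, M., Pillonetto, G., 2021a. COVID-19 epidemic control using short-term
lockdowns for collective gain. arXiv:2109.00995.

Bisiacco, M., Pillonetto, G., 2021b. Sliding-mode theory under feedback
constraints and the problem of epidemic control. arXiv:2109.05464. Later
published in SIAM Journal on Applied Mathematics; we refer to the arXiv
version.

Filippov, A.F., 1988. Differential Equations with Discontinuous Righthand
Sides. Kluwer.

Johansson, K.H., Rantzer, A., \AA str\"om, K.J., 1999. Fast switches in relay
feedback systems. Automatica 35.

Molchanov, A.P., Pyatnitskiy, Ye.S., 1989. Criteria of asymptotic stability of
differential and difference inclusions encountered in control theory. Systems
\& Control Letters 13.

N\'u\~nez, S., et al., 2021. Potentials of constrained sliding mode control as
an intervention guide to manage COVID19 spread. Biomedical Signal Processing
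and Control 67.

Popov, V.M., 1961. Absolute stability of nonlinear systems of automatic
control. Automation and Remote Control 22.

Ruderman, M., 2023. On convergence analysis of feedback control with integral
action and discontinuous relay perturbation. arXiv:2311.03724.

Zames, G., Falb, P.L., 1968. Stability conditions for systems with monotone and
slope-restricted nonlinearities. SIAM Journal on Control 6.

\endgroup
\end{document}
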